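# A Cube-Root Law for Fidelity Estimation with Noisy Shallow Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shadow protocols remove the bias caused by measurement noise, and pay for it with variance. For fidelity, this price grows exponentially with the expected number of faults $\Lambda=\lambda n$, where $\lambda$ is the noise rate and $n$ the number of qubits. We show that for gapped ground states it is a price of exact unbiasedness. At any fixed small additive error, the optimal sample complexity is $\exp(\Theta(\Lambda^{1/3}))$ for every unique ground state of a gapped local Hamiltonian, on any bounded-degree graph and with no assumption on the laboratory state. The lower bound holds for every pure target and every collective measurement. At constant noise, the optimal scaling is reached by changing only the post-processing of constant-depth shadow data. The new estimator runs in time $\exp(O(n^{1/3}))$, needs only inverse-polynomial calibration accuracy, and does not require a description of the ground state. For gapped matrix product states, noisy shadows of depth $O(\log(1/\lambda))$ attain the optimal exponent up to a factor $\log^{1/3}(1/\lambda)$.

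## I. Introduction

Classical shadows turn one dataset of randomized measurements into estimates of many properties of a quantum state [1]. Among the most useful is the fidelity with a target state. The standard fidelity estimator has exponentially large variance for single-qubit measurements, which is one motivation for placing a shallow random circuit before the readout [2–4]. Without noise, logarithmic depth is now known to suffice [5, 6].

Noise changes this picture. Robust shadow protocols learn the noisy measurement channel and invert it [7, 8]. Hu *et al.* extended this approach to shallow circuits and used it to measure 18-qubit fidelities [9]. They identified a bias-variance tradeoff, and observed that at fixed depth the cost of fidelity estimation still grows exponentially with system size. Exponential lower bounds are known for error mitigation [10–12] and for several noisy learning and shadow tasks [13–15]. However, those bounds concern unbiased estimators, worst-case instances, or particular measurement ensembles. They do not determine the cost of measuring the fidelity of the many-body states that experiments aim to prepare.

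In this work we determine that cost for all gapped ground states. There are three results.

First, the optimal number of noisy copies is $\exp(\Theta(\Lambda^{1/3}))$, whereas every unbiased estimator needs $\exp(\Omega(\Lambda))$ copies to reach constant variance. The upper bound holds for each gapped ground state and the lower bound for each pure state.

Second, at constant noise this scaling is achieved by the measurement circuits of Ref. [9], and even by random Pauli measurements. The noise may include crosstalk, coherent errors and relaxation. The estimator needs only the Hamiltonian of the target, and it also finds the total ground energy to constant absolute precision when the fidelity is not too small.

Third, depth can be used to exploit weak noise. For gapped matrix product states, noisy shallow shadows come within a factor $\log^{1/3}(1/\lambda)$ in the exponent of the best strategy available to an ideal quantum computer holding the noisy copies.

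The closest earlier work is classical. Polyanskiy, Suresh and Wu [16] and De, O'Donnell and Servedio [17] found the exponent $n^{1/3}$ for *noisy population recovery*, which is our problem for a computational basis state. Population recovery has since been applied to learning Pauli channels [18, 19]. Those arguments use independent errors on bits that are read out directly. For an interacting Hamiltonian there are no such bits, and its eigenbasis is generally unknown. We replace them with a variance bound for the time-evolution operator.

Other approaches to fidelity give weaker guarantees. Energy witnesses and shadow overlaps bound it but do not determine it to small additive error [20–22]. General Pauli protocols use exponentially many copies even without noise [23, 24]. Approximations of ground-state projectors by polynomials of degree $O(\sqrt n)$ [25], combined with low-weight Pauli estimates, would give $\exp(\tilde O(\sqrt n))$.

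Our proofs adapt three established tools: cluster expansions for short-time dynamics [26], Fourier filtering of the spectrum [27], and moment matching for Poisson mixtures [28].

## II. Preliminaries

We place $n$ qubits on the vertices of a graph of bounded degree. A *local Hamiltonian* is $H=\sum_j h_j$, where $h_j$ is Hermitian, has norm at most one, and acts within a constant distance $r\ge1$ of vertex $j$. We write $E_0$ for the ground energy and $\Pi$ for the ground-space projector.

We say that $H$ has gap $\Delta\in(0,1]$ if it has no eigenvalue in $(E_0,E_0+\Delta)$. We call $H$ *integral* if all eigenvalues of $H-E_0$ are integers, as for sums of commuting projectors.

The quantity to be estimated is $F=\operatorname{Tr}(\Pi\rho)$, where the laboratory state $\rho$ is arbitrary. For a pure target, $\Pi=\psi=|\psi\rangle\langle\psi|$. The allowed additive error is $\epsilon\le1/16$, and $\ell=\ln(1/\epsilon)$. The symbols $c,C$ denote positive constants that depend only on parameters declared to be fixed.

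Let $\mathcal T_j$ replace qubit $j$ by the maximally mixed state. Depolarizing noise of strength $\lambda\in(0,1]$ is
$$
\mathcal D_\lambda=\exp\Big(\lambda\sum_j(\mathcal T_j-\mathrm{id})\Big),\qquad \Lambda=\lambda n .
$$
It multiplies a Pauli operator of weight $k$ by $e^{-\lambda k}$, as in Ref. [9].

Let $N^*(\psi,\lambda,\epsilon)$ be the least $N$ for which some measurement of $\mathcal D_\lambda(\rho)^{\otimes N}$ returns $\langle\psi|\rho|\psi\rangle$ within $\epsilon$, with probability at least $2/3$, for every $\rho$. The measurement may be collective and may depend on $\psi$. A lower bound on $N^*$ therefore applies to any circuit, noisy or fault tolerant, that follows one layer of noise.

## III. Filtered shallow shadows

### A. Bias-variance tradeoff

Our first result locates the optimal point of the tradeoff.

**Theorem 1 (Cube-root law).**

*(a) For every pure state $\psi$,*
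$$
N^*\ge\tfrac19\exp\big(\tfrac1{62}(\Lambda\ell^2)^{1/3}\big).
$$

*(b) If $\psi$ is the unique ground state of a local Hamiltonian with gap $\Delta$, then*
$$
N^*\le\exp\big(C(1+\Lambda/\Delta^2)^{1/3}\ell^{4/3}\big).
$$
*If the Hamiltonian is integral, then $N^*\le C\epsilon^{-2}\exp\big(C(\Lambda\ell^2)^{1/3}\big)$. Both bounds use single-copy measurements, and both also hold for estimating $\operatorname{Tr}(\Pi\rho)$ when the ground space is degenerate.*

*(c) For every pure state $\psi$, an estimator of $\langle\psi|\rho|\psi\rangle$ from $N$ noisy copies that is unbiased for all $\rho$ has variance at least $(e^{\Lambda/4}-1)/N$ at $\rho=\psi$.*

Thus $\ln N^*=\Theta(\Lambda^{1/3})$ for fixed $\epsilon,\Delta$ and large $\Lambda$, uniformly in $n$ and $\lambda$. The proof is in Appendix C.

The upper bound rests on one observation. Although $e^{-itH}$ acts on every qubit, its expectation value has an unbiased estimator with second moment $\exp(O(\Lambda t^2))$. A term-by-term bound would leave an exponent linear in $|t|$, but the linear terms cancel in the second moment (Appendix A). The noisy data therefore behave like a measurement of the total energy blurred by Gaussian noise of variance $O(\Lambda)$.

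We must resolve a gap of order one through this blur. This is possible because there is no spectrum below $E_0$. We use a filter $f(H-E_0)\approx\Pi$ whose profile $f(E)$ is allowed to grow like $e^{\alpha\sqrt{|E|}}$ at negative $E$. Its cost is governed by
$$
\max_{E>0}\big(\alpha\sqrt E-E^2/\Lambda\big)=\Theta(\alpha^{4/3}\Lambda^{1/3}),
$$
as Appendix B makes precise.

The states behind the lower bound are simple. Both are obtained by depolarizing the target at a rate that fluctuates from shot to shot.

### B. Calibration and post-processing for noisy circuits

The measurement in Theorem 1(b) is not practical, so we turn to shallow circuits. In each shot of a *noisy shallow scheme*, a setting $u$ is drawn, a channel $\mathcal V_u$ is applied, and each qubit is measured in an independent uniformly random Pauli basis. The channel $\mathcal V_u$ has at most $d$ layers. Each layer is a tensor product of channels on disjoint sets of diameter at most $r$, and each of these channels has a linear inverse of diamond norm at most $K_0$. Both $d$ and $K_0$ are fixed.

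This includes the twirled brickwork circuits of Ref. [9] with sparse Pauli–Lindblad noise [29], since they end in random single-qubit Clifford gates. Independent symmetric readout errors are equivalent to depolarizing noise just before those gates.

If the observed Pauli eigenstates are $|s_j\rangle$, we define the snapshot
$$
\hat\rho=\mathcal V_u^{-1}\Big(\bigotimes_j\big(3|s_j\rangle\langle s_j|-\mathbb 1\big)\Big),\qquad \mathbb E\,\hat\rho=\rho .\tag{1}
$$

**Theorem 2 (Noisy shallow shadows).** *Consider any noisy shallow scheme and any $M$ local Hamiltonians chosen independently of the data. With probability at least $1-\delta$, a single dataset of*
$$
N=\exp\big(C(n/\Delta^2)^{1/3}\ell^{4/3}\big)\ln(2M/\delta)
$$
*shots gives the following for each Hamiltonian.*

*(a) If $H$ has gap $\Delta$ and $E_0$ is known, it gives $F$ within $\epsilon$.*

*(b) If $E_0$ is unknown and $F\ge\epsilon$, it gives $E_0$ within $\Delta$, with no gap assumption. If $H$ has gap $\Delta$, it also gives $F$ within $\epsilon$.*

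*Post-processing takes time $\exp\big(O((n/\Delta^2)^{1/3}\ell^{4/3})\big)$ per shot and Hamiltonian. These guarantees persist if each local channel of the device differs from its model by at most $c\epsilon/n$ in diamond norm.*

The proof is in Appendix D. By Theorem 1(a), the exponent $n^{1/3}$ is optimal at constant depolarizing noise.

This optimality does not depend on placing noise before the first gate. A two-qubit gate followed by $\mathcal D_\lambda$ has a Choi matrix bounded below by $c\lambda^2\mathbb 1$. It remains a channel when precomposed with $\mathcal D_{c'\lambda^2}^{-1}$ for small $c'$, so it factors through input noise of strength $c'\lambda^2$.

> **Algorithm 1: Filtered shallow shadows**
>
> **Calibration**
> 1. Obtain a model of each local channel to accuracy $c\epsilon/n$.
>
> **Application**
> 1. Collect $N$ shots and form the snapshots (1).
> 2. For a target Hamiltonian $H$, take the filter $f$ of Lemma 5(i) with error $\epsilon/8$. Let $\hat G(a)$ be the sample mean of $\operatorname{Tr}[\hat\rho f(H-a)]$.
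> 3. If $E_0$ is known, output $\hat G(E_0)$.
> 4. Otherwise, increase $a$ from $-n-\Delta$ in steps of $\Delta/3$ until $\hat G(a)>\epsilon/4$. Output the energy $a+\Delta/3$ and the fidelity $\hat G(a+\Delta/3)$.

### C. Circuit depth at weak noise

The bound in Theorem 2 does not improve as $\lambda\to0$, because the random choice of Pauli bases adds variance of its own. Deeper circuits can remove most of it.

Call $\psi$ a *gapped matrix product state* if it satisfies two conditions on an open chain. Its Schmidt rank across each cut is at most $\chi$. It is also the unique ground state of a local Hamiltonian with gap $\Delta$ whose terms are projectors annihilating $|\psi\rangle$.

**Theorem 3 (Near-optimal shallow shadows).** *Fix $\epsilon,\chi,r,\Delta$. For every $n$ and $\lambda$ there is a random nearest-neighbor Clifford circuit of depth $O(\ln(2/\lambda))$, without ancillas and independent of the targets, with the following property. Suppose $\mathcal D_\lambda$ acts before the circuit and after each layer. Then*
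$$
N=\exp\Big(C\big[1+\Lambda\ln(2/\lambda)\big]^{1/3}\Big)\ln(2M/\delta)
$$
*shots suffice to estimate the fidelities with any $M$ gapped matrix product states within $\epsilon$, with probability at least $1-\delta$.*

The circuit scrambles blocks of about $1/(\lambda\ln(2/\lambda))$ qubits, so each block suffers $O(1)$ faults. The target occupies a subspace of dimension at most $\chi^2$ in each block. A whole block then costs only as much variance as a single site. Appendix E gives the proof.

## IV. Examples

**Finite-depth circuit states.** If $|\psi\rangle=U|0^n\rangle$ for a local circuit $U$ of constant depth, then $\sum_jU\frac{1-Z_j}{2}U^\dagger$ is an integral parent Hamiltonian. This covers the plus and cluster states measured in Ref. [9]. For $\Lambda\ge C\ell$, Theorem 1 gives
$$
\ln N^*=\Theta\big((\lambda n)^{1/3}\ln^{2/3}(1/\epsilon)\big),
$$
which is tight in all three parameters.

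**The AKLT chain.** With spin-$\frac12$ ends and each spin 1 encoded in two qubits, the AKLT state [30] is a gapped matrix product state. All three theorems apply.

**Higher dimensions.** Theorems 1 and 2 apply to frustrated, chiral and topologically ordered gapped systems in any dimension. No tensor-network representation of the ground space is needed.

**Cat states.** Some assumption on the target is necessary. The orthogonal states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ differ by only $2e^{-\Lambda}$ in trace norm after noise. For these targets $N^*\ge e^\Lambda/3$.

## V. Outlook

For gapped ground states, a small controlled bias reduces the cost of measurement noise from an exponential in the number of faults to an exponential in its cube root. No quantum strategy improves on this scaling, and at constant noise existing shadow circuits reach it.

The results are asymptotic. We have not optimized the constants and do not claim an advantage at the sizes of present experiments. The filter could be optimized numerically for a given device.

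Several questions remain. For non-integral Hamiltonians, our upper and lower exponents scale as $\ell^{4/3}$ and $\ell^{2/3}$, and the optimal dependence on $\Delta$ is open. We do not know whether the logarithm in Theorem 3 is necessary, or whether that theorem extends beyond one dimension.

## References

1. H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. **16**, 1050 (2020).
2. A. A. Akhtar, H.-Y. Hu, Y.-Z. You, arXiv:2209.02093.
3. C. Bertoni *et al.*, arXiv:2209.12924.
4. M. Ippoliti, Y. Li, T. Rakovszky, V. Khemani, arXiv:2212.11963.
5. T. Schuster, J. Haferkamp, H.-Y. Huang, arXiv:2407.07754.
6. G. Cho, C. Oh, D. Kim, arXiv:2609.39994.
7. S. Chen, W. Yu, P. Zeng, S. T. Flammia, arXiv:2011.09636.
8. D. E. Koh, S. Grewal, Quantum **6**, 776 (2022).
9. H.-Y. Hu, A. Gu, S. Majumder *et al.*, arXiv:2402.17911.
10. K. Tsubouchi, T. Sagawa, N. Yoshioka, Phys. Rev. Lett. **131**, 210601 (2023).
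11. R. Takagi, H. Tajima, M. Gu, Phys. Rev. Lett. **131**, 210602 (2023).
12. Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer, J. Eisert, arXiv:2210.11505.
13. J. Cotler, W. Gong, I. Kannan, arXiv:2512.10929.
14. I. Kannan, H. Putterman, J. Cotler, arXiv:2605.02057.
15. G. Liu, C. Qin, Z. Xu, X. Ma, Z.-W. Liu, arXiv:2606.02122.
16. Y. Polyanskiy, A. T. Suresh, Y. Wu, arXiv:1702.05574.
17. A. De, R. O'Donnell, R. Servedio, arXiv:1703.01474.
18. S. T. Flammia, R. O'Donnell, arXiv:2105.02885.
19. R. O'Donnell, S. Sharma, arXiv:2510.00230.
20. M. Cramer *et al.*, Nat. Commun. **1**, 149 (2010).
21. H.-Y. Huang, J. Preskill, M. Soleimanifar, arXiv:2404.07281.
22. M. Sun, G. Waite, M. Bremner, C. Ferrie, arXiv:2510.08155.
23. S. T. Flammia, Y.-K. Liu, arXiv:1104.4695.
24. J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu, arXiv:2609.35547.
25. A. Anshu, A. W. Harrow, M. Soleimanifar, Nat. Phys. **18**, 1362 (2022).
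26. D. S. Wild, Á. M. Alhambra, PRX Quantum **4**, 020340 (2023).
27. L. Lin, Y. Tong, PRX Quantum **3**, 010318 (2022).
28. Y. Wu, P. Yang, IEEE Trans. Inf. Theory **62**, 3702 (2016); J. Jiao, Y. Han, T. Weissman, *ibid.* **64**, 6672 (2018).
29. E. van den Berg, Z. K. Minev, A. Kandala, K. Temme, Nat. Phys. **19**, 1116 (2023).
30. I. Affleck, T. Kennedy, E. H. Lieb, H. Tasaki, Commun. Math. Phys. **115**, 477 (1988).
31. R. Kotecký, D. Preiss, Commun. Math. Phys. **103**, 491 (1986).
32. V. Patel, G. Regts, SIAM J. Comput. **46**, 1893 (2017).
33. Z. Webb, Quantum Inf. Comput. **16**, 1379 (2016); H. Zhu, Phys. Rev. A **96**, 062336 (2017).
34. S. Bravyi, D. Maslov, IEEE Trans. Inf. Theory **67**, 4546 (2021).
35. A. Anshu, I. Arad, T. Vidick, Phys. Rev. B **93**, 205142 (2016).

---

# Supplementary Material

## Appendix A: Second moment of the time-evolution operator

All three upper bounds use one lemma. Let each site $j$ carry a unital $*$-algebra $\mathfrak A_j$ of operators on that site, and put $\mathfrak A_S=\bigotimes_{j\in S}\mathfrak A_j$. Except in Appendix E, $\mathfrak A_j$ contains all operators on the site. Each $h_j$ is assumed to belong to the algebra of its radius-$r$ ball.

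An operator-valued bilinear map $Q$ is a *local pairing* of range $R$ and rate $\kappa$ if:

- **(Q1)** $Q(A,\mathbb 1)=Q(\mathbb 1,A)$.
- **(Q2)** $Q(AA',BB')=Q(A,B)\,Q(A',B')$ whenever $A,B\in\mathfrak A_S$, $A',B'\in\mathfrak A_{S'}$ and $\operatorname{dist}(S,S')>R$.
- **(Q3)** $\|Q(A,B)-AB\|\le(e^{\kappa|S|}-1)\|A\|\|B\|$ for $A,B\in\mathfrak A_S$.

If $Q(\mathbb 1,\mathbb 1)=\mathbb 1$ and $\|Q(A,B)\|\le K^{|S|}\|A\|\|B\|$ with $K\ge1$, then (Q3) holds with $\kappa=\ln(3K)$.

**Lemma 4.** *Fix $R$ and $\kappa_0\ge1$. There is a constant $C_1$ such that every local pairing of range $R$ and rate $\kappa\le\kappa_0$ satisfies*
$$
\|Q(e^{itH},e^{-itH})\|\le\exp(C_1\kappa nt^2)\qquad\text{for all }t\in\mathbb R .
$$

*Proof.* For a set $\Omega$ of sites, let $H_\Omega=\sum_{j\in\Omega}h_j$ and define
$$
W(\Omega)=Q(e^{itH_\Omega},e^{-itH_\Omega}),\qquad w(\Omega)=\sum_{\Omega'\subseteq\Omega}(-1)^{|\Omega\setminus\Omega'|}W(\Omega').
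$$
By Möbius inversion, the operator to be bounded is $\sum_\Omega w(\Omega)$.

Call two sites *linked* if their distance is at most $2r+R$. The graph of links has degree at most a constant $g\ge1$. By (Q2), $W$ is multiplicative over unlinked sets, and hence so is $w$. Therefore
$$
\|Q(e^{itH},e^{-itH})\|\le\prod_\gamma\big(1+\|w(\gamma)\|\big)\le\exp\sum_\gamma\|w(\gamma)\|,\tag{A1}
$$
where $\gamma$ runs over the nonempty sets that are connected by links.

Let $|\gamma|=m$. The pairing $(A,B)\mapsto AB$ gives $W\equiv\mathbb 1$ and contributes zero to $w(\gamma)$. We may therefore compute $w(\gamma)$ using $Q'(A,B)=Q(A,B)-AB$. Expanding the exponentials gives
$$
w(\gamma)=\sum_{p,q\ge0}\frac{(it)^p(-it)^q}{p!\,q!}\sum Q'(h_{j_1}\cdots h_{j_p},\,h_{j_{p+1}}\cdots h_{j_{p+q}}).
$$
The inner sum is over words in the alphabet $\gamma$ that use every letter. The absolute values of the scalar coefficients sum to $\tau^m$, where $\tau=e^{2|t|}-1$.

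When $m=1$, the two terms with $p+q=1$ cancel by (Q1). The remaining coefficients have absolute sum $e^{2|t|}-1-2|t|\le\tau^2$.

Let $v$ be the largest size of a radius-$r$ ball. By (Q3) and convexity in $\kappa$,
$$
\|w(\gamma)\|\le(e^{\kappa vm}-1)\,\tau^{\max(2,m)}\le\kappa\,e^{\kappa_0vm}\,\tau^{\max(2,m)} .
$$
There are at most $n(eg)^m$ connected sets of size $m$. Put $K_1=eg\,e^{\kappa_0v}$. For $|t|\le1/(8K_1)$ we have $\tau\le4|t|$ and $K_1\tau\le1/2$, so
$$
\sum_\gamma\|w(\gamma)\|\le\kappa n\big(K_1\tau^2+2K_1^2\tau^2\big)\le48K_1^2\,\kappa nt^2 .
$$
For $|t|>1/(8K_1)$, (Q3) directly bounds the norm by $e^{\kappa n}\le\exp(64K_1^2\kappa nt^2)$. So $C_1=64K_1^2$ works for all $t$. ∎

## Appendix B: Spectral filters

**Lemma 5.** *Let $\sigma>0$. In each case below there is a real function $f(E)=\int\hat f(t)e^{-itE}dt$ with*
$$
|\hat f(t)|\le\sigma\,e^{L-3\sigma^2t^2/8},\qquad\text{and hence}\qquad\int|\hat f(t)|\,e^{\sigma^2t^2/4}dt\le6e^L .\tag{B1}
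$$

*(i) If $\sigma\ge\Delta$, we can have $0\le f\le1$ on $[0,\infty)$, $f\ge1-\epsilon$ on $[0,2\Delta/3]$ and $f\le\epsilon$ on $[\Delta,\infty)$, with $L=C(\sigma^2\ell^4/\Delta^2)^{1/3}$.*

*(ii) For any $\sigma$, we can have $f(0)=1$ and $|f(j)|\le\epsilon$ for all integers $j\ge1$, with $L=C(\sigma^2\ell^2)^{1/3}$.*

*Proof.* We take $f(z)=\varphi(z)e^{-z^2/2\sigma^2}$, where $\varphi$ is entire and $|\varphi(z)|\le e^{\alpha\sqrt{|z|}}$. In $\hat f(t)=\frac1{2\pi}\int f(z)e^{itz}dz$, shift the contour to $z=\sigma y+i\sigma^2t$. Writing $\beta=\alpha\sqrt\sigma$, we get
$$
|\hat f(t)|\le\frac\sigma{2\pi}\,e^{\beta\sqrt{\sigma|t|}-\sigma^2t^2/2}\int e^{\beta\sqrt{|y|}-y^2/2}dy .
$$
Applying $\beta\sqrt{|y|}\le\beta^{4/3}+y^2/8$ to both factors gives (B1) with $L=2(\alpha^4\sigma^2)^{1/3}$. It remains to choose $\varphi$. Write $\operatorname{sinc}x=\sin(x)/x$.

*Case (i).* The function $s(z)=\operatorname{sinc}^2\big(\frac\pi2\sqrt{z/\Delta}\big)$ is entire and maps $[0,\infty)$ into $[0,1]$. It is at least $0.55$ on $[0,2\Delta/3]$ and at most $4/\pi^2<0.45$ on $[\Delta,\infty)$. With $m=\lceil200\ln(2/\epsilon)\rceil$, set
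$$
\varphi(z)=\Bigg[\sum_{j\ge m/2}\binom mj s(z)^j(1-s(z))^{m-j}\Bigg]\Bigg[\sum_{j=0}^m\frac{(z^2/2\sigma^2)^j}{j!}\Bigg].
$$
For $z\ge0$ the first bracket is a binomial tail probability. By Hoeffding's inequality it is at least $1-\epsilon/2$ on $[0,2\Delta/3]$ and at most $\epsilon/2$ on $[\Delta,\infty)$.

The second bracket times $e^{-z^2/2\sigma^2}$ is the probability that a Poisson variable of mean $z^2/2\sigma^2$ is at most $m$. For $0\le z\le\Delta$ this is at least $1-2^{-m}\ge1-\epsilon/2$. So $f$ has the stated values.

For complex $z$, the Taylor series of $s$ gives $|s(z)-1|\le e^{\pi\sqrt{|z|/\Delta}}-1$. The first bracket is therefore at most $(|s|+|1-s|)^m\le e^{2\pi m\sqrt{|z|/\Delta}}$ in modulus. The second is at most $(1+|z|^2/\Delta^2)^m\le e^{4m\sqrt{|z|/\Delta}}$. Thus $\alpha=11m/\sqrt\Delta$ works.

*Case (ii).* With $m=\lceil\ell\rceil$, set
$$
\varphi(z)=\operatorname{sinc}^{2m}\big(e\sqrt{z/m}\big)\prod_{j=1}^m(1-z/j).
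$$
This equals $1$ at zero and vanishes at $1,\dots,m$. At an integer $z>m$ its modulus is at most $(m/e^2z)^m(ez/m)^m=e^{-m}\le\epsilon$. Using $\ln(1+x)\le\sqrt x$ and $|\operatorname{sinc}x|\le e^{|x|}$, we may take $\alpha=(2e+2)\sqrt m$. ∎

## Appendix C: Optimal sample complexity

### 1. Proof of Theorem 1(b)

Take $Q(A,B)=\mathcal D_\lambda^{-1}(A)\,\mathcal D_\lambda^{-1}(B)$. The map $\mathcal D_\lambda^{-1}$ is a tensor product of unital maps, so (Q1) and (Q2) hold with $R=0$.

Each $\mathrm{id}-\mathcal T_j$ increases the operator norm by a factor of at most 2. For $A$ supported on $S$ this gives $\|\mathcal D_\lambda^{-1}(A)-A\|\le(e^{2\lambda|S|}-1)\|A\|$. Hence (Q3) holds with $\kappa=4\lambda\le4$.

Since $\mathcal D_\lambda^{-1}$ preserves adjoints, Lemma 4 yields
$$
\|\mathcal D_\lambda^{-1}(e^{-itH})\|\le e^{2C_1\Lambda t^2}.
$$
Apply Lemma 5(i) with error $\epsilon/2$ and $\sigma^2=\Delta^2+8C_1\Lambda$. In the integral case, apply Lemma 5(ii) with error $\epsilon/2$ and $\sigma^2=8C_1\Lambda$. In both cases $\|f(H-E_0)-\Pi\|\le\epsilon/2$.

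By (B1), the observable
$$
O=\mathcal D_\lambda^{-1}\big(f(H-E_0)\big)=\int\hat f(t)\,e^{itE_0}\,\mathcal D_\lambda^{-1}(e^{-itH})\,dt
$$
has norm at most $6e^L$. Its mean in the state $\mathcal D_\lambda(\rho)$ is $\operatorname{Tr}[\rho f(H-E_0)]$. Measuring it on $O(e^{2L}/\epsilon^2)$ copies and averaging proves both bounds. ∎

### 2. Proof of Theorem 1(a)

A successful estimator distinguishes any two states $\rho_\pm$ whose fidelities differ by at least $3\epsilon$. This requires
$$
\tfrac23\le\big\|\mathcal D_\lambda(\rho_+)^{\otimes N}-\mathcal D_\lambda(\rho_-)^{\otimes N}\big\|_1\le N\,\|\mathcal D_\lambda(\rho_+-\rho_-)\|_1 .\tag{C1}
$$
Let $k=\lfloor(\Lambda\ell^2)^{1/3}/31\rfloor$.

Suppose first that $k<\ell$. Take $\rho_+=\psi$ and $\rho_-=(1-3\epsilon)\psi+3\epsilon\psi^\perp$, where $\psi^\perp$ is orthogonal to $\psi$. Then (C1) gives $N\ge e^\ell/9$. This suffices because $(\Lambda\ell^2)^{1/3}\le62\ell$.

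From now on $k\ge\ell$, which implies $n\ge\Lambda\ge3\ell$.

*A family of states.* For $x\ge0$, let $\rho_x=\mathcal D_{x/n}(\psi)$. This replaces each qubit independently with probability $1-e^{-x/n}$. Replacing a set $S$ leaves fidelity $2^{-|S|}\operatorname{Tr}\psi_{S^c}^2\le2^{-|S|}$, where $\psi_{S^c}$ is the reduced state on the other qubits.

For $0\le y\le1$ we have $(1+e^{-y})/2\le e^{-3y/8}$. Hence
$$
\langle\psi|\rho_x|\psi\rangle\le\Big(\frac{1+e^{-3\ell/n}}2\Big)^n\le\epsilon\qquad\text{for all }x\ge3\ell .\tag{C2}
$$

*Matching moments.* Put $x_*=3\ell+48k^2/\ell\le51k^2/\ell$. Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial $T_k$, rescaled to $[3\ell,x_*]$. Lagrange interpolation gives coefficients $c_j$ with $p(0)=\sum_jc_jp(x_j)$ for every polynomial $p$ of degree at most $k$. Their signs alternate, so
$$
B:=\sum_j|c_j|=T_k\Big(1+\frac{\ell^2}{8k^2}\Big)\le\cosh(\ell/2)\le\epsilon^{-1/2}.
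$$
The signed measure $\delta_0-\sum_jc_j\delta_{x_j}$ has total mass zero. Normalize its positive and negative parts to probability measures $\mu_+$ and $\mu_-$. Their moments agree up to order $k$.

The measure $\mu_+$ has an atom of mass $2/(1+B)\ge\sqrt\epsilon\ge4\epsilon$ at zero, while $\mu_-$ is supported on $[3\ell,x_*]$. By (C2), the fidelities of $\rho_\pm=\int\rho_x\,d\mu_\pm(x)$ differ by at least $3\epsilon$.

*Effect of the noise.* Let $\overline{\mathcal T}=\frac1n\sum_j\mathcal T_j$, and let $\pi_y$ be the Poisson distribution of mean $y$. Then
$$
\mathcal D_\lambda(\rho_x)=e^{(\Lambda+x)(\overline{\mathcal T}-\mathrm{id})}(\psi)=\sum_m\pi_{\Lambda+x}(m)\,\overline{\mathcal T}^m(\psi).
$$
Each $\overline{\mathcal T}^m(\psi)$ is a state. The trace norm in (C1) is therefore at most the $\ell_1$ distance between two Poisson mixtures.

Write $\mu=\mu_+-\mu_-$. We use Cauchy–Schwarz and the identity $\sum_m\pi_{\Lambda+x}(m)\pi_{\Lambda+y}(m)/\pi_\Lambda(m)=e^{xy/\Lambda}$:
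$$
\|\mathcal D_\lambda(\rho_+-\rho_-)\|_1^2\le\iint e^{xy/\Lambda}d\mu(x)\,d\mu(y)=\sum_{j>k}\frac{\big(\int x^jd\mu\big)^2}{j!\,\Lambda^j}\le\sum_{j>k}\Big(\frac{e\,x_*^2}{k\Lambda}\Big)^j .
$$
The ratio in the last sum is at most $e\cdot51^2/31^3<1/4$, so the trace norm is at most $2^{-k}$. By (C1), $N\ge\frac23\,2^k$, which implies the stated bound. ∎

### 3. Proof of Theorem 1(c)

This is a Cramér–Rao argument. Put $\omega=\mathcal D_\lambda(\psi)$, $O=\mathcal D_\lambda^{-1}(\psi)$ and $O_0=O-\mathbb 1$. Then $\operatorname{Tr}\omega O_0=0$. Let $V=\operatorname{Tr}\omega O_0^2$.

Let $Y=\sum_z zM_z$ be the first-moment operator of the estimator, whose POVM is $\{M_z\}$. Its variance at $\rho=\psi$ is at least $\operatorname{Tr}[\omega^{\otimes N}(Y-\mathbb 1)^2]$.

Unbiasedness says that $\operatorname{Tr}(\tau^{\otimes N}Y)=\operatorname{Tr}(\tau O)$ for all $\tau=\mathcal D_\lambda(\rho)$. This polynomial identity extends to all Hermitian $\tau$ of unit trace. Differentiate it at $\omega$ in the traceless direction $(\omega O_0+O_0\omega)/2$:
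$$
V=\operatorname{Re}\operatorname{Tr}\Big[\omega^{\otimes N}\sum_{i=1}^NO_0^{(i)}\,(Y-\mathbb 1)\Big]\le\sqrt{NV}\,\sqrt{\operatorname{Tr}[\omega^{\otimes N}(Y-\mathbb 1)^2]} .
$$
So the variance is at least $V/N$.

To bound $V$, consider the probability distribution $2^{-n}\langle\psi|P|\psi\rangle^2$ on Pauli strings. The probability that $P$ is trivial on qubit $j$ is $\langle\psi|\mathcal T_j(\psi)|\psi\rangle\le1/2$. The mean weight is thus at least $n/2$, and Jensen's inequality gives
$$
\langle\psi|O|\psi\rangle=\mathbb E\,e^{\lambda|P|}\ge e^{\Lambda/2}.
$$
Viewing $\mathcal D_\lambda$ as a Pauli channel and keeping its identity term gives $\omega\ge\big(\frac{1+3e^{-\lambda}}4\big)^n\psi$. Therefore
$$
V+1=\operatorname{Tr}\omega O^2\ge\Big(\frac{1+3e^{-\lambda}}4\Big)^ne^{\Lambda}=\Big(\frac{e^\lambda+3}4\Big)^n\ge e^{\Lambda/4}.\qquad∎
$$

## Appendix D: Filtered shadows for general local noise

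This appendix proves Theorem 2.

### 1. Size of the estimator

The snapshot (1) is Hermitian and has unit trace. The adjoint of $\mathcal V_u^{-1}$ is a circuit of local unital maps. It sends an operator supported on $S$ to one supported within distance $dr$ of $S$, and increases its norm by at most $K_0^{C|S|}$. Also $\|3|s\rangle\langle s|-\mathbb 1\|_1=3$. So for a constant $K$,
$$
|\operatorname{Tr}\hat\rho A|\le K^{|S|}\|A\|,\qquad\operatorname{Tr}(\hat\rho AA')=\operatorname{Tr}(\hat\rho A)\operatorname{Tr}(\hat\rho A'),\tag{D1}
$$
whenever $A,A'$ are supported on sets $S,S'$ at distance greater than $2dr$.

It follows that $Q(A,B)=\operatorname{Tr}(\hat\rho A)\operatorname{Tr}(\hat\rho B)\,\mathbb 1$ is a local pairing of constant range and rate. Put $Z(t)=\operatorname{Tr}(\hat\rho e^{-itH})$ and $\sigma^2=\Delta^2+2C_1\kappa n=\Theta(n)$. Lemma 4 gives $|Z(t)|\le e^{\sigma^2t^2/4}$ for every snapshot and every real $t$.

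Let $\epsilon'=\epsilon/8$, and take $f$ from Lemma 5(i) with error $\epsilon'$. For every real $a$,
$$
\big|\operatorname{Tr}[\hat\rho f(H-a)]\big|=\Big|\int\hat f(t)\,e^{ita}Z(t)\,dt\Big|\le6e^L,\tag{D2}
$$
where $L=\Theta\big((n/\Delta^2)^{1/3}\ell^{4/3}\big)$. Any polynomial in $n$, $1/\Delta$ and $1/\epsilon$ is $e^{O(L)}$.

### 2. Calibration error

List the model channels in time order as $\mathcal G_1,\dots,\mathcal G_m$, where $m\le dn$. Suppose each true channel is within diamond distance $\eta$ of its model. Write it as $\mathcal G_i(\mathrm{id}+\mathcal E_i)$, so that $\|\mathcal E_i\|_\diamond\le K_0\eta$.

With $\mathcal P_i=\mathcal G_{i-1}\cdots\mathcal G_1$, the true circuit $\tilde{\mathcal V}_u$ satisfies
$$
\mathcal V_u^{-1}\tilde{\mathcal V}_u=(\mathrm{id}+\mathcal P_m^{-1}\mathcal E_m\mathcal P_m)\cdots(\mathrm{id}+\mathcal P_1^{-1}\mathcal E_1\mathcal P_1).
$$
In each factor, all channels outside the backward light cone of $\mathcal E_i$ cancel. Each factor is therefore within $C\eta$ of the identity, and
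$$
\|\mathbb E\hat\rho-\rho\|_1\le e^{Cn\eta}-1\le\epsilon'/3\qquad\text{if }\eta\le c\epsilon/n .
$$
For $a\le E_0$ we have $\|f(H-a)\|\le1$, so the resulting bias is at most $\epsilon'/3$. In particular, it is not multiplied by $e^L$. The bound (D2) involves only the model and is unaffected.

### 3. Correctness of Algorithm 1

Let $G(a)=\operatorname{Tr}[\rho f(H-a)]$. Since $|E_0|\le n$, there are $O(n/\Delta)$ grid points $a\le E_0$. Allow error $\epsilon'/3$ each for calibration, sampling and numerical evaluation.

By (D2) and Hoeffding's inequality, $e^{O(L)}\ln(2M/\delta)$ shots give $|\hat G(a)-G(a)|\le\epsilon'$ at all these points and at $a=E_0$. This holds for all $M$ Hamiltonians with probability at least $1-\delta$.

If $H$ has gap $\Delta$ and $a\in[E_0-2\Delta/3,E_0]$, then $\|f(H-a)-\Pi\|\le\epsilon'$. This proves part (a).

For part (b), grid points $a\le E_0-\Delta$ have $G(a)\le\epsilon'$, so $\hat G(a)\le2\epsilon'=\epsilon/4$. The grid point in $(E_0-2\Delta/3,E_0-\Delta/3]$ has $G(a)\ge(1-\epsilon')F>3\epsilon'$, so $\hat G(a)>2\epsilon'$.

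The scan therefore stops in $(E_0-\Delta,E_0-\Delta/3]$, and the reported energy lies in $(E_0-2\Delta/3,E_0]$. This used no gap. If $H$ has gap $\Delta$, the reported fidelity is within $2\epsilon'$ of $F$, as in part (a).

### 4. Classical running time

We evaluate (D2) by truncating the Taylor series of $\ln Z$, following Refs. [26, 32].

By (B1), the integral can be restricted to $|t|\le t_*=C\sqrt L/\sigma$ with error at most $\epsilon'/9$. Let $t_1$ be the constant defined below. If $t_*>t_1/2$, then $n=O(L)$, and dense linear algebra already takes time $e^{O(L)}$. So assume $t_*\le t_1/2$.

Define $Z_\Omega(t)=\operatorname{Tr}(\hat\rho e^{-itH_\Omega})$, and let $z(\Omega)$ be its Möbius transform. As in Appendix A, $Z$ is the sum of $\prod_iz(\gamma_i)$ over families of disjoint, mutually unlinked connected sets. By (D1), for complex $t$,
$$
|z(\gamma)|\le\big[K^v(e^{|t|}-1)\big]^{|\gamma|}.
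$$

The Kotecký–Preiss theorem [31] says that $Z\ne0$ if $\sum_{\gamma'}|z(\gamma')|e^{|\gamma'|}\le|\gamma|$ for every $\gamma$. Here the sum is over connected sets that meet $\gamma$ or are linked to it. The count of connected sets shows that this condition holds for $|t|\le t_1$, for a small constant $t_1$. It also gives $|Z|\le\exp\sum_\gamma|z(\gamma)|\le e^n$ on that disk.

By the Borel–Carathéodory inequality, $\ln Z=\sum_{q\ge1}b_qt^q$ with $|b_q|\le2n\,t_1^{-q}$. Keeping $O(L)$ terms therefore gives $Z$ on $[-t_*,t_*]$ to relative error $c\epsilon'e^{-L}$, which is enough by (B1).

Let $b_q(\Omega)$ be the corresponding coefficient of $\ln Z_\Omega$. It is additive over unlinked sets, and it is a polynomial of degree at most $q$ in the indicator variables of $\Omega$. Its Möbius transform thus vanishes except on connected sets of size at most $q$:
$$
b_q=\sum_{\gamma\text{ connected},\ |\gamma|\le q}\ \sum_{\Omega\subseteq\gamma}(-1)^{|\gamma\setminus\Omega|}\,b_q(\Omega).
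$$
There are $ne^{O(q)}$ terms. Each involves a light cone of $O(q)$ qubits and can be computed in time $e^{O(q)}$.

Finally, the integral over $t$ and the integral defining $\hat f$ have effective ranges and Lipschitz constants $e^{O(L)}$. Riemann sums with $e^{O(L)}$ points evaluate them to the required accuracy. The total time is $e^{O(L)}$. ∎

## Appendix E: Near-optimal circuit depth

This appendix proves Theorem 3. Constants may depend on $\epsilon,\chi,r,\Delta$.

### 1. The circuit

Set
$$
\nu=\chi^2,\qquad\eta=\frac{\epsilon}{64\nu^3},\qquad b=\Big\lfloor\frac1{\lambda\ln(2/\lambda)}\Big\rfloor,\qquad\xi=\max\big(2r,\lceil\log_2(9b/\eta)\rceil\big).
$$
If $b<4\xi$, then $\lambda$ is bounded below by a constant, and the claim follows from Theorem 2 with random Pauli measurements. So assume $b\ge4\xi$.

Cut the chain into as many blocks of length $2\xi\lfloor b/2\xi\rfloor$ as fit. Split the remainder into a block whose length is a multiple of $2\xi$ and a last block shorter than $2\xi$, omitting empty blocks. The number of blocks is $n'=O(1+\Lambda\ln(2/\lambda))$.

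On the short block, apply a uniformly random Clifford unitary. On every other block, independently apply two staggered layers of random Clifford unitaries, each acting on $2\xi$ qubits. Then measure all qubits in the computational basis.

We use Theorem 1 of Ref. [5]. It states that such a two-layer circuit of unitary $k$-designs on $m$ qubits is an $\eta$-approximate $k$-design if $\xi\ge\log_2(mk^2/\eta)$. This means that its $k$-fold twirl lies between $1-\eta$ and $1+\eta$ times the Haar twirl in the completely positive order.

The Clifford group is a 3-design [33], and its elements have circuits of linear depth on a line [34]. So each block carries an $\eta$-approximate 3-design of depth $d=O(\xi)=O(\ln(2/\lambda))$. The expected number of faults per block is at most $\lambda b(d+1)=O(1)$.

### 2. A parent Hamiltonian on the blocks

Let $V_j$ be the support of the reduced state of $\psi$ on block $j$, and let $P_j$ be its projector. Then $\dim V_j\le\nu$. Let $\mathfrak A_j$ be the span of $\mathbb 1$ and the operators $\operatorname{End}(V_j)$ supported on $V_j$.

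Let $\Pi_j$ project onto the support of the reduced state on blocks $j-1,j,j+1$, omitting nonexistent blocks. Then $\Pi_j\in\mathfrak A_{\{j-1,j,j+1\}}$. So
$$
H'=\sum_j(\mathbb 1-\Pi_j)
$$
is a local Hamiltonian on the $n'$ blocks, and it annihilates $|\psi\rangle$. We show that its gap is bounded below independently of $b$.

Let $R_j$ project onto the common kernel of the original terms $h_i$ with $i$ in block $j$. Then $\Pi_j\le R_j$. The $R_j$ with even $j$ have disjoint supports, as do those with odd $j$. Call their products $R_e$ and $R_o$.

Each $h_i$ commutes with all but at most $4r$ others. The detectability lemma [35] then says that $\prod_i(\mathbb 1-h_i)$, taken in any order, has norm at most $\theta=(1+\Delta/16r^2)^{-1/2}$ on the orthogonal complement of $|\psi\rangle$.

Order this product with the terms from even blocks on the left. Then $R_eR_o=R_e\prod_i(\mathbb 1-h_i)R_o$, so $\|(R_e-\psi)(R_o-\psi)\|\le\theta$. Any two projectors satisfy $\|P+P'\|\le1+\|PP'\|$. Hence
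$$
H'\ge(\mathbb 1-R_e)+(\mathbb 1-R_o)\ge(1-\theta)(\mathbb 1-\psi).\tag{E1}
$$

### 3. Noise in one block

Fix a block of dimension $D$ and drop its index. For an operator $X$, a circuit $U$ and an outcome $y$, let
$$
e_X(U,y)=(D+1)\langle y|UXU^\dagger|y\rangle-\operatorname{Tr}X .
$$
By the design property, $\mathbb E_U\sum_y(U^\dagger|y\rangle\langle y|U)^{\otimes2}$ differs from $(\mathbb 1+\mathrm{SWAP})/(D+1)$ by at most $2\eta/(D+1)$ in operator norm. The noiseless mean of $e_X$ is therefore $\operatorname{Tr}[\rho(X+\mathcal E(X))]$, where the linear map $\mathcal E$ preserves adjoints and satisfies
$$
\|\mathcal E(X)\|\le2\eta\|X\|_1,\qquad\mathcal E(\mathbb 1)=0 .\tag{E2}
$$

Let $\|\cdot\|_{L^3}$ refer to random $U$ and uniform $y$. The third-moment bound gives $\big\|D|\langle y|U|\phi\rangle|^2\big\|_{L^3}\le(6+6\eta)^{1/3}\le2$ for each unit vector $\phi$. By the singular value decomposition, $\|e_X\|_{L^3}\le4\|X\|_1$. The ideal outcome density $p=D\langle y|U\rho U^\dagger|y\rangle$ likewise has $\|p\|_{L^3}\le2$.

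For fixed Clifford $U$, each Pauli fault propagates to a bit-flip pattern on the outcome. One noise location convolves $p$ with $\exp(\lambda(\tau-\delta_0))$, where $\tau$ is a probability distribution on patterns and the exponential is taken under convolution. The inverse kernel has $\ell_1$ norm at most $e^{2\lambda}$.

The noisy density is thus $\mu_U*p$, where $\mu_U$ is a probability distribution and $\|\mu_U^{-1}\|_1\le e^{2\lambda b(d+1)}=O(1)$. Define $\tilde e_X=\mu_U^{-1}*e_X$. Its noisy mean equals the noiseless mean of $e_X$. Young's and Hölder's inequalities give, for every input state,
$$
\mathbb E\,|\tilde e_X\tilde e_{X'}|\le\|\mu_U*p\|_{L^3}\|\tilde e_X\|_{L^3}\|\tilde e_{X'}\|_{L^3}\le C\|X\|_1\|X'\|_1 .\tag{E3}
$$

### 4. Preventing the design error from accumulating

An error of order $\eta$ in every block would add up along the chain. We modify the estimator so that it errs only on the orthogonal complement of $V$.

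Write $P^\perp=\mathbb 1-P$ and $\pi(X)=X-P^\perp XP^\perp$. Operators in the range of $\pi$ have rank at most $2\nu$. By (E2), $\pi\mathcal E$ has norm at most $8\nu\eta\le1/2$ on that range. So $J=(\mathrm{id}+\pi\mathcal E)^{-1}$ exists there and has norm at most 2.

For $O\in\operatorname{End}(V)$, the estimator $\tilde e_{JO}$ has mean operator
$$
JO+\mathcal E(JO)=O+\Gamma_0(O),\qquad\Gamma_0(O)=P^\perp\mathcal E(JO)P^\perp,
$$
with $\|\Gamma_0(O)\|\le8\nu\eta\|O\|$. In particular, $1-\tilde e_{JP}$ has mean operator $G=P^\perp-\Gamma_0(P)$, which lies between $\frac12P^\perp$ and $\frac32P^\perp$.

Put $\beta=16\nu^2\eta$. Define a linear map from $\mathfrak A$ to estimators by
$$
\mathcal R(\mathbb 1)=1,\qquad\mathcal R(O)=\tilde e_{JO}+\beta\operatorname{Tr}(O)\,(1-\tilde e_{JP}).
$$
If $P=\mathbb 1$, the two rules agree because $\mathcal E(\mathbb 1)=0$. The map $\mathcal R$ sends adjoints to complex conjugates.

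With $\Gamma(O)=\Gamma_0(O)+\beta\operatorname{Tr}(O)G$, the mean operator of $\mathcal R(O+aP^\perp)$ is
$$
\Phi(O+aP^\perp)=O+\Gamma(O)+a\big(P^\perp-\Gamma(P)\big).
$$
The Choi matrix of $\Gamma_0$ is Hermitian, is supported on $V\otimes V^\perp$, and has norm at most $8\nu^2\eta=\beta/2$. Since $G\ge\frac12P^\perp$, the map $\Gamma$ is completely positive. Also
$$
\|\Gamma(P)\|\le8\nu\eta+24\nu^3\eta\le\epsilon/2 .\tag{E4}
$$
Therefore $\Phi$ is unital and completely positive.

### 5. The whole chain

The noisy measurement $\{M_x\}$ is a tensor product over blocks. Let $\mathcal R$ and $\Phi$ now denote the tensor products of the block maps, so that $\mathbb E\,\mathcal R(A)=\operatorname{Tr}[\rho\,\Phi(A)]$. Define
$$
Q(A,B)=\sum_x\mathcal R(A)(x)\,\mathcal R(B)(x)\,M_x .
$$
This satisfies (Q1), and (Q2) with $R=0$.

For $A,B\in\mathfrak A_S$, expand in tensor products of the matrix units of $\operatorname{End}(V_j)$ and the nonzero projectors $P_j^\perp$. Each expansion has at most $(\nu^2+1)^{|S|}$ terms, with coefficients bounded by the operator norm. By (E3), the one-block pairings of these basis elements have bounded norm. So $\|Q(A,B)\|\le K^{|S|}\|A\|\|B\|$ for a constant $K$, and (Q3) holds with constant rate.

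Lemma 4 now gives $\big(\mathbb E|\mathcal R(e^{-itH'})|^2\big)^{1/2}\le e^{\sigma^2t^2/4}$ for some $\sigma\ge1$ with $\sigma^2=O(n')$. Take $f$ from Lemma 5(i) with gap $1-\theta$ and error $\epsilon/4$. By Minkowski's inequality and (B1), the real estimator $\mathcal R(f(H'))$ has second moment $\exp(O(n'^{1/3}))$.

It remains to bound its bias. Since $\psi\in\bigotimes_j\operatorname{End}(V_j)$,
$$
\Phi(\psi)-\psi=\sum_{S\ne\emptyset}\Big(\bigotimes_{j\in S}\Gamma_j\otimes\mathrm{id}_{S^c}\Big)(\psi).
$$
The term indexed by $S$ is positive and is bounded above by $\bigotimes_{j\in S}\Gamma_j(P_j)\otimes\bigotimes_{j\notin S}P_j$. These operators have mutually orthogonal supports. So (E4) gives $\|\Phi(\psi)-\psi\|\le\epsilon/2$, regardless of the number of blocks.

A unital completely positive map is a contraction in operator norm. Using (E1),
$$
\|\Phi(f(H'))-\psi\|\le\|f(H')-\psi\|+\epsilon/2\le3\epsilon/4 .
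$$
A median of means over $\exp(O(n'^{1/3}))\ln(2M/\delta)$ shots has statistical error at most $\epsilon/4$ for all $M$ targets, with probability at least $1-\delta$. Since $n'=O(1+\Lambda\ln(2/\lambda))$, this proves Theorem 3. ∎
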